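# APPROXIMATION FROM NOISY DATA IN HIGH DIMENSIONS: A RATE BARRIER AND A SMOOTHNESS THRESHOLD FOR $W_1^k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Shen and Yang bounded the error of an $\ell_1$ wavelet frame model for functions in $W_1^k$, $k\ge d$, observed with noise at $n$ random points. Their constants depend on the dimension $d$. This paper asks how far such bounds can be improved once the constants are accounted for. We consider functions bounded by one in the unit ball of the usual norm of $W_1^k((0,1)^d)$, uniform random points, and independent centered noise of variance at most one. For $k\ge d$, a Haar framelet instance of the model has, at fixed confidence, squared error $O(\sqrt{\log(dn)/n}+\log(dn)\log^4 n/n)$ with a constant independent of $d$ and $k$. The exponent $1/2$ is a barrier: for every $k$ and every method, a larger exponent forces a constant exponential in $d$. We then lower the smoothness. If $\log n=o(d)$ and $\log d=n^{o(1)}$, the minimax squared error is $n^{-1/2+o(1)}$ for $k\ge\log_2 n$ and $(k/\log n)^{(1+o(1))k}$ for $k=o(\log n)$. In this regime, an algebraic rate is possible exactly when $k$ is at least of order $\log n$.

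**Key words.** lower bounds, wavelet frame, random sampling, noisy data, tractability

**AMS subject classifications.** 41A63, 42C40, 62G08, 65D15

## 1. Introduction.

Functions that must be reconstructed from measurements often depend on many variables, and the measurements are then far too few to fill the domain. An error bound stated for fixed dimension says little in this situation, because its constant may outweigh its rate.

Let $\Omega=(0,1)^d$, and let $\Xi=\{\boldsymbol x_1,\dots,\boldsymbol x_n\}$ be independent uniform points in $\Omega$. We observe
$$\boldsymbol y_i=f(\boldsymbol x_i)+\boldsymbol\epsilon_i,\qquad i=1,\dots,n.$$
The $\boldsymbol\epsilon_i$ are independent of each other and of $\Xi$, with $\mathcal E\boldsymbol\epsilon_i=0$ and $Var(\boldsymbol\epsilon_i)\le\sigma^2$. For an integer $k\ge1$, put
$$\|f\|_{W_1^k}=\sum_{|\nu|\le k}\|D^\nu f\|_{L_1(\Omega)},\qquad \mathcal F_{d,k}=\{f:\ \|f\|_{W_1^k}\le1,\ \|f\|_{L_\infty}\le1\}.\tag{1.1}$$
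The second condition follows from the first when $k\ge d$. The smallest squared error that any scheme $\hat f$ can guarantee is
$$\mathcal R_\sigma(n,d,k)=\inf_{\hat f}\ \sup\ \mathcal E\|\hat f-f\|_{L_2(\Omega)}^2,$$
where the supremum runs over $f\in\mathcal F_{d,k}$ and all admissible noise laws.

For $k\ge d$, Dong, Shen and Yang [6] analyzed least squares with an $\ell_1$ penalty on framelet coefficients in this sampling model. Their argument uses cells of side $n^{-(1-\gamma_1)/d}$, $0<\gamma_1<1$, which exceeds $1/2$ whenever $n\le2^d$. Their convergent bound [6, Theorem 3.5(ii)] contains the term $n^{-(1-\gamma_1)/(2d)}$. For fixed $d<k$ and Gaussian noise, the optimal squared error is known to be of order $n^{-2k/(2k+d)}$ [5, 7], again with constants depending on $d$. We study two questions:

1. Which rates can be obtained with constants that remain moderate as $d$ grows?
2. How far can the hypothesis $k\ge d$ be weakened?

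### 1.1. Approximation with high smoothness.

Let $h=1/n$, and let $\mathcal A\boldsymbol u$ be the step function with values $\boldsymbol u[\alpha]$ on the cubes $h(\alpha+[0,1)^d)$. The tensor product Haar framelet transform has one channel $\mathcal W_A$ for each $A\subset[d]=\{1,\dots,d\}$. Consider
$$\min_{\boldsymbol u}\ \frac1n\sum_{i=1}^n\big(\mathcal A\boldsymbol u(\boldsymbol x_i)-\boldsymbol y_i\big)^2+\rho\,\Gamma(\boldsymbol u),\qquad \Gamma(\boldsymbol u)=\sum_{A\subset[d]}h^{d-|A|}\|\mathcal W_A\boldsymbol u\|_{\ell_1}.\tag{1.2}$$
This is an instance of model (1.3) of [6], with different parameters from those analyzed there. The mesh is much finer than the data, and every channel is penalized with the scaling of its own derivative (cf. [4]).

Write $\ell=\log(2dn)$. For $k\ge d$ and suitable $\rho$, Theorem 2.5 bounds the squared error of (1.2) on $\mathcal F_{d,k}$, with probability at least $1-1/\mu$, by
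$$\mathrm C\mu\Big(\sigma\sqrt{\ell/n}+\frac{\ell\log^4n}{n}\Big),\tag{1.3}$$
where $\mathrm C$ is absolute. Thus a fixed accuracy requires only $(\log d)^{1+o(1)}$ samples.

The power of $n$ in (1.3) cannot be improved at moderate cost. For every $k$, a bound $\mathcal R_1\le K_dn^{-\beta}$ valid for all $n$, with $\beta>1/2$, forces $K_d$ to grow exponentially in $d$. For exact data the same holds with $\beta>1$ (Corollary 2.7).

Most classical smoothness classes suffer from the curse of dimensionality; see the discussion in [14]. The closest positive results that we know are the following.

- For the anchored Hardy–Krause variation, the inverse of the star discrepancy is linear in $d$ [10].
- For the weighted star discrepancy with decaying weights, the dependence on $d$ can be logarithmic [12].
- Krieg [14] recovered certain unweighted subclasses of the Wiener algebra from polynomially many samples in $d$, and showed that linear methods cannot do so.

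The ball (1.1) is unweighted and is not contained in the Wiener algebra. We obtain the logarithmic dependence from an expansion into atoms whose variances decay geometrically with their order, although their suprema do not decay.

### 1.2. Approximation with low smoothness.

Put $L=\log(n/\log(2d))$. Theorem 3.4 gives absolute constants such that
$$\Big(\frac{\mathrm ck}{L}\Big)^k\le\mathcal R_1(n,d,k)\le\Big(\frac{\mathrm Ck\log(L/k)}{L}\Big)^k\qquad\text{if }\ \mathrm C_0k\le L\le d/6.\tag{1.4}$$
On the other hand, the rate in (1.3) is attainable as soon as $k\ge\log_2n$. Hence, when $\log n=o(d)$ and $\log d=n^{o(1)}$, the relevant threshold for $k$ is $\log n$ rather than $d$. Smoothness $o(\log n)$ gives no algebraic rate, and smoothness beyond $\log_2 n$ does not improve the exponent.

The upper bound in (1.4) builds on the theory of Boolean functions of small total influence. Friedgut [9] proved the junta theorem, and Austin [1] gave a version on the solid cube. Developing ideas of Bourgain and Kalai [3], Kelman, Kindler, Lifshitz, Minzer and Safra [13] proved that the spectrum of a Boolean function of constant variance and total influence $I$ is concentrated on $2^{O(I\log I)}$ characters. For noisy regression of monotone functions on the discrete cube with total influence at most $I$, Biau [2] recently obtained the upper bound $I/\sqrt{\log n}$.

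Proposition 3.2 is a higher order concentration theorem. For $k=1$ it is a version of the result of [13], from which we also take the use of random partitions. Its new feature is uniformity in $k$: at degree $kt$, a family of $t^{\mathrm Ckt}$ characters leaves a remainder $O((2/t)^k)$. This uniformity, together with the lower bound in (1.4), determines $\log\mathcal R_1$ asymptotically for all $k=o(\log n)$ in the regime above.

### 1.3. Organization of the paper.

Section 2 analyzes (1.2) and proves the rate barrier. Section 3 proves (1.4) and the smoothness threshold.

## 2. Approximation with High Smoothness.

### 2.1. Notation and preliminaries.

Throughout, $n\ge3$, and $\mathrm C,\mathrm c$ denote positive absolute constants. We write $\|\cdot\|_p$ for the $L_p$ norm, $\|g\|_\Xi^2=\frac1n\sum_ig(\boldsymbol x_i)^2$, and $\partial_A=\prod_{j\in A}\partial/\partial x_j$.

Let $U_1,\dots,U_d$ be bounded linear maps from $L_1(0,1)$ into $L_1$ spaces. Suppose that $\|U_jg\|_1\le c_j\|g'\|_1$ for $j\in A$, and $\|U_jg\|_1\le\|g\|_1$ for $j\notin A$. Applying Fubini's theorem one variable at a time gives
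$$\|(U_1\otimes\dots\otimes U_d)f\|_1\le\Big(\prod_{j\in A}c_j\Big)\|\partial_Af\|_1.\tag{2.1}$$

For $1/h\in\mathbb N$, let $P_h$ average over the grid cubes of side $h$. It is an orthogonal projection and a product of univariate $L_1$ contractions. Hence, for $f\in\mathcal F_{d,k}$,
$$\|f-P_hf\|_2^2=\langle f,f-P_hf\rangle\le\|f-P_hf\|_1\le h\sum_j\|\partial_jf\|_1\le h.\tag{2.2}$$

In the rest of this section $h=1/n$, and $\boldsymbol u$ is indexed periodically by $\mathbb Z_n^d$. The function $f$ is not assumed periodic. The channel $\mathcal W_A$ applies
$$H\boldsymbol v=\tfrac12(\boldsymbol v[\cdot]-\boldsymbol v[\cdot+1])\ \text{ in the variables }j\in A,\qquad G\boldsymbol v=\tfrac12(\boldsymbol v[\cdot]+\boldsymbol v[\cdot+1])\ \text{ in the others}.$$

Let $\psi(t)=2(t-\lfloor t\rfloor)-1$. An *atom of order $|A|$* is a function
$$a_{A,\alpha}(x)=\prod_{j\in A}\psi\big(x_j-h(\alpha_j+1)\big),\qquad\alpha\in\mathbb Z_n^d.$$
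An atom $a$ of order $j$ satisfies $|a|\le1$ and $\|a\|_2^2=3^{-j}$, and has mean zero in each variable on which it depends. There are at most $(1+dn)^j\le e^{j\ell}$ atoms of order at most $j$. We write $\mathcal H$ for the absolutely convex hull of all atoms.

We use the following case of [17, Theorem 1]. Let $\mathcal G$ be a class of functions bounded by one. Let $\mathfrak r$ be the supremum, over all points $z_1,\dots,z_n$, of $\mathcal E\sup_{g\in\mathcal G}|\frac1n\sum_i\pm g(z_i)|$, with independent uniform signs. Then, with probability at least $1-1/n$,
$$\|g\|_2^2\le2\|g\|_\Xi^2+\mathrm C\Big(\mathfrak r^2\log^3n+\frac{\log n}{n}\Big)\qquad\text{for all }g\in\mathcal G.\tag{2.3}$$

The lower bounds for noisy data use a standard form of Fano's method.

**LEMMA 2.1.** *Let $\sigma>0$ and $q\ge2$. Let $f_\omega\in\mathcal F_{d,k}$ be indexed by the words $\omega$ of length $s$ over an alphabet of size $q$. Suppose that*
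$$\|f_\omega-f_{\omega'}\|_2^2\ge\delta\,\#\{z:\omega_z\ne\omega'_z\},\qquad n\|f_\omega\|_2^2\le\tfrac12\sigma^2s\log q.$$
*Then $\mathcal R_\sigma(n,d,k)\ge\delta s/40$.*

*Proof.* Take $N(0,\sigma^2)$ noise and a uniform word $\omega$. Comparing with the law of the data under $f=0$ bounds the mutual information between $\omega$ and the data by $\max_\omega n\|f_\omega\|_2^2/(2\sigma^2)\le\frac14s\log q$.

Let $f_{\hat\omega}$ be a nearest member of the family to $\hat f$, and let $p$ be the expected fraction of wrong letters in $\hat\omega$. Fano's inequality for each letter, with subadditivity and concavity of entropy, gives
$$\tfrac34\log q\le-p\log p-(1-p)\log(1-p)+p\log q.$$
This forces $p\ge1/10$. Finally, $\|\hat f-f_\omega\|_2\ge\frac12\|f_{\hat\omega}-f_\omega\|_2$. ∎

### 2.2. Error analysis.

#### 2.2.1. Approximation error analysis.

The following expansion is a discrete form of the ANOVA representation by Bernoulli polynomials used in discrepancy theory (see [11]).

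**PROPOSITION 2.2.** *(i) For every $\boldsymbol u$,*
$$\mathcal A\boldsymbol u=\sum_{A\subset[d]}g_A,\qquad g_A=h^{d-|A|}\sum_{\alpha\in\mathbb Z_n^d}(\mathcal W_A\boldsymbol u)[\alpha]\,a_{A,\alpha}.$$
*In particular, $\mathcal A\boldsymbol u\in\Gamma(\boldsymbol u)\mathcal H$.*

*(ii) If $f\in\mathcal F_{d,k}$ and $\mathcal A\boldsymbol u=P_hf$, then $\sum_{|A|\le k}h^{d-|A|}\|\mathcal W_A\boldsymbol u\|_{\ell_1}\le1$.*

*(iii) If $f\in\mathcal F_{d,k}$ and $k\ge\min\{d,\log_2n\}$, there is $g\in\mathcal H$ with $\|f-g\|_2^2\le4/n$.*

*Proof.* (i) Both sides are tensor products of univariate linear maps, so it suffices to take $d=1$. The right side is then
$$h\sum_\alpha(G\boldsymbol u)[\alpha]+\sum_\alpha(H\boldsymbol u)[\alpha]\,\psi(x-h(\alpha+1)).$$
Between nodes its slope is $2\sum_\alpha(H\boldsymbol u)[\alpha]=0$. Its jump at $h(\alpha+1)$ is $\boldsymbol u[\alpha+1]-\boldsymbol u[\alpha]$, and its mean is $h\sum_\alpha\boldsymbol u[\alpha]$. It therefore equals $\mathcal A\boldsymbol u$.

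(ii) Let $\boldsymbol v$ be the cell averages of a univariate function $g$. Then $h\|G\boldsymbol v\|_{\ell_1}\le\|g\|_1$ and
$$|\boldsymbol v[n-1]-\boldsymbol v[0]|\le\sum_{\alpha=0}^{n-2}|\boldsymbol v[\alpha+1]-\boldsymbol v[\alpha]|\le\|g'\|_1.$$
Thus $\|H\boldsymbol v\|_{\ell_1}\le\|g'\|_1$. By (2.1), $h^{d-|A|}\|\mathcal W_A\boldsymbol u\|_{\ell_1}\le\|\partial_Af\|_1$. Sum over $|A|\le k$.

(iii) With $\boldsymbol u$ as in (ii), put $g=\sum_{|A|\le k}g_A\in\mathcal H$. If $k\ge d$, then $g=P_hf$ and (2.2) applies.

Otherwise, let $E_j$ integrate out $x_j$, and put $\Pi_A=\prod_{j\in A}(I-E_j)$. This orthogonal projection commutes with $P_h$. The $g_B$ are mutually orthogonal, and $\Pi_AP_hf=\sum_{B\supset A}g_B$. The univariate inequality $\|v-\int v\|_1\le\frac12\|v'\|_1$ and (2.1) give
$$\|P_hf-g\|_2^2\le\sum_{|A|=k}\|\Pi_Af\|_2^2=\sum_{|A|=k}\langle f,\Pi_Af\rangle\le2^{-k}\sum_{|A|=k}\|\partial_Af\|_1\le\frac1n.$$
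Combine this with (2.2). ∎

#### 2.2.2. Statistical error analysis.

There are exponentially many atoms, and a union bound based only on $|a|\le1$ would cost a factor $\sqrt d$. To avoid it, we let the parameter in the exponential moment grow with the order of the atom.

**PROPOSITION 2.3.** *The variable $Z=\sup_{g\in\mathcal H}|\frac1n\sum_i\boldsymbol\epsilon_ig(\boldsymbol x_i)|$ satisfies $\mathcal EZ\le7\sigma\sqrt{\ell/n}$.*

*Proof.* Assume $\sigma>0$. The supremum is attained at an atom, and the constant atom contributes at most $\sigma/\sqrt n$ in expectation.

For the other atoms, put $\tau=\sigma\sqrt{n/\ell}$ and replace $\boldsymbol\epsilon_i$ by $\boldsymbol\epsilon_i'=\boldsymbol\epsilon_i1_{\{|\boldsymbol\epsilon_i|\le\tau\}}$. This changes the expected maximum by at most $\sigma^2/\tau=\sigma\sqrt{\ell/n}$.

Fix an atom $a$ of order $j\ge1$, and let $X_i=\boldsymbol\epsilon_i'a(\boldsymbol x_i)/\tau$. These variables are independent and bounded by one. They are centered because $a$ has mean zero, and $\sum_i\mathcal EX_i^2\le3^{-j}\ell$. Since $e^{jx}\le1+jx+e^jx^2$ for $|x|\le1$,
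$$\mathcal E\exp\Big(\pm j\sum_iX_i\Big)\le\exp\big((e/3)^j\ell\big)\le e^{j\ell}.$$
Hence $\mathcal P(|\sum_iX_i|>(2+v)\ell)\le2e^{-j(1+v)\ell}$.

Summing over atoms and orders, the probability that some nonconstant atom has $|\sum_iX_i|>(2+v)\ell$ is at most
$$2\sum_{j\ge1}e^{-jv\ell}\le4e^{-v},\qquad v\ge1.$$
The expected maximum of $|\sum_iX_i|$ is therefore at most $5\ell$. Multiplying by $\tau/n$ and adding the first two contributions proves the claim. ∎

The next estimate takes the place of Duchon's inequality in [6]. It does not involve the density of the points.

**PROPOSITION 2.4.** *Let $Y=\sup_{g\in\mathcal H}(\|g\|_2^2-8\|g\|_\Xi^2)$, so that $0\le Y\le1$ and*
$$\|g\|_2^2\le8\|g\|_\Xi^2+b^2Y\qquad\text{for }g\in b\mathcal H.\tag{2.4}$$
*Then $\mathcal EY\le\mathrm C\ell\log^4n/n$.*

*Proof.* Let $J=\lceil\log n\rceil$, so that $3^{-J}\le1/n$. Let $\mathcal G$ be the absolutely convex hull of the atoms of order at most $J$. The maximal inequality for finitely many Rademacher sums gives $\mathfrak r\le2\sqrt{J\ell/n}$. Thus (2.3) holds on $\mathcal G$ with remainder $\mathrm C\ell\log^4n/n$. This finishes the proof if $d\le J$.

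Otherwise, let $V$ be the maximum of $\|a\|_\Xi^2$ over atoms of order $J$. For each such atom,
$$\mathcal E\exp(n\|a\|_\Xi^2)\le\exp\big((e-1)n3^{-J}\big)\le e^2.$$
Jensen's inequality gives $\mathcal EV\le(2+J\ell)/n$.

Every atom of higher order is dominated in absolute value by one of order $J$. Hence each $g\in\mathcal H$ splits as $g_1+g_2$, with $g_1\in\mathcal G$, $\|g_2\|_2^2\le1/n$ and $\|g_2\|_\Xi^2\le V$. On the event (2.3),
$$\|g\|_2^2\le2\|g_1\|_2^2+\frac2n\le8\|g\|_\Xi^2+8V+\mathrm C\frac{\ell\log^4n}{n}.$$
The complementary event contributes at most $1/n$ to $\mathcal EY$. ∎

### 2.3. Approximation from randomly sampled data.

**THEOREM 2.5.** *(i) Let $k\ge d$, $f\in\mathcal F_{d,k}$ and $\mu>1$. Let $\boldsymbol u^*$ minimize (1.2) with $\rho=\mu(84\sigma\sqrt{\ell/n}+1/n)$, and put $f_n^*=\mathcal A\boldsymbol u^*$. With probability at least $1-1/\mu$,*
$$\|f_n^*-f\|_2^2\le\mathrm C\mu\Big(\sigma\sqrt{\ell/n}+\frac{\ell\log^4n}{n}\Big).$$

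*(ii) If $k\ge\min\{d,\log_2n\}$, then*
$$\mathcal R_\sigma(n,d,k)\le\mathrm C\Big(\sigma\sqrt{\ell/n}+\frac{\ell\log^4n}{n}\Big).$$

*Proof.* (i) Let $g=P_hf=\mathcal A\boldsymbol u$. By Proposition 2.2, $\Gamma(\boldsymbol u)\le1$. By Markov's inequality, with probability at least $1-1/\mu$ we have simultaneously
$$Z\le\rho/4,\qquad\|g-f\|_\Xi^2\le3\rho,\qquad Y\le3\mu\,\mathcal EY.$$
Comparing the values of (1.2) at $\boldsymbol u^*$ and $\boldsymbol u$ gives
$$\|f_n^*-f\|_\Xi^2+\rho\Gamma(\boldsymbol u^*)\le\|g-f\|_\Xi^2+\rho+2Z\big(\Gamma(\boldsymbol u^*)+1\big).$$
Hence $\|f_n^*-f\|_\Xi^2+\frac\rho2\Gamma(\boldsymbol u^*)\le\frac92\rho$. It follows that $f_n^*-g\in10\mathcal H$ and $\|f_n^*-g\|_\Xi^2\le15\rho$. By (2.4),
$$\|f_n^*-g\|_2^2\le120\rho+100Y.$$
Now apply (2.2) and Proposition 2.4.

(ii) Let $\hat f$ be a least squares fit over $\mathcal H$, and take $g$ from Proposition 2.2(iii). Then $\|\hat f-f\|_\Xi^2\le\|g-f\|_\Xi^2+4Z$. Since $\hat f-g\in2\mathcal H$, (2.4) gives
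$$\|\hat f-g\|_2^2\le32\|g-f\|_\Xi^2+64Z+4Y.$$
Take expectations and use $\mathcal E\|g-f\|_\Xi^2=\|g-f\|_2^2\le4/n$. ∎

### 2.4. Limits of improvement.

For every $k$, the class $\mathcal F_{d,k}$ contains an $\ell_1$ ball of very high dimension. The arguments for such balls are classical (cf. [16]). The point here is that the radius decreases only like $5^{-j}$ while the dimension is $\binom dj$.

**THEOREM 2.6.** *Suppose that $\binom dj\ge n^2$. Then, for every $k\ge1$ and $\sigma\ge0$,*
$$\mathcal R_\sigma(n,d,k)\ge\mathrm c\,25^{-j}\Big(\min\big\{1,\sigma\sqrt{\ell/n}\big\}+\frac1n\Big).$$
*Moreover, every scheme that is linear in $\boldsymbol y$ for given $\Xi$ has worst-case expected squared error at least $25^{-j}/2$, even if $\sigma=0$.*

*Proof.* The $N=\binom dj$ functions
$$\chi_A=\prod_{i\in A}\sqrt3\,(2x_i-1),\qquad|A|=j,$$
are orthonormal. They satisfy $\|\chi_A\|_\infty\le3^{j/2}$ and $\|\chi_A\|_{W_1^k}\le(5\sqrt3/2)^j$. Hence $\sum_A\theta_A\chi_A\in\mathcal F_{d,k}$ whenever $\|\theta\|_{\ell_1}\le r:=5^{-j}$.

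First take zero noise, which is admissible for every $\sigma$. Use $2n$ of the $\chi_A$, and draw $\theta$ uniformly from the sphere of radius $r/\sqrt{2n}$ in $\mathbb R^{2n}$. Given $\Xi$, the sampling matrix has a kernel $K$ of dimension at least $n$. Reversing the component $P_K\theta$ changes neither the data nor the law of $\theta$. Every scheme therefore has average squared error at least
$$\mathcal E\|P_K\theta\|_{\ell_2}^2\ge\frac{r^2}{4n}.$$

Next let $\eta=\min\{1,\sigma\sqrt{\ell/n}\}$. By the preceding bound we may assume $\eta>1/n$, so that $s=\lceil1/\eta\rceil\le n$. Form $s$ disjoint groups of $\lfloor N/s\rfloor$ functions $\chi_A$. Let $\omega_z$ be a member of the $z$th group or its negative, and put
$$f_\omega=\frac r{3s}\sum_{z=1}^s\omega_z.$$
The alphabet has size $q=2\lfloor N/s\rfloor\ge\sqrt N$. Since $N\ge\max\{d,2n\}$, we have $\log q\ge\ell/4$. Consequently,
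$$n\|f_\omega\|_2^2\le\frac{n\eta}{9}\le\frac{\sigma^2\ell}{9\eta}\le\frac12\sigma^2s\log q.$$
Lemma 2.1, with $\delta=2r^2/(9s^2)$, gives $\mathcal R_\sigma\ge r^2\eta/360$.

Finally, for given $\Xi$ a linear scheme takes values in a space of dimension at most $n$. The squared distance from $r\chi_A$ to that space, averaged over $A$, is at least $r^2(1-n/N)\ge r^2/2$. ∎

**COROLLARY 2.7.** *(i) Let $0<\gamma\le1$. If $n^\gamma\le d\le e^{\sqrt n}$, $k\ge\min\{d,\log_2n\}$ and $n\ge n_0(\gamma)$, then*
$$\mathcal R_1(n,d,k)\asymp\sqrt{\frac{\log d}{n}},$$
*with constants depending only on $\gamma$.*

*(ii) Let $(\sigma,\beta_0)$ be $(1,\frac12)$ or $(0,1)$, and put $K_\beta(d,k)=\sup_{n\ge3}n^\beta\mathcal R_\sigma(n,d,k)$. If $\beta<\beta_0$ and $k\ge d$, then $K_\beta(d,k)\le C_\beta\log(2d)$. If $\beta>\beta_0$, there is $c_\beta>0$ such that $K_\beta(d,k)\ge e^{c_\beta d}$ for all $k$ and all $d\ge d_0(\beta)$.*

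*Proof.* Both upper bounds follow from Theorem 2.5(ii). For the lower bound in (i), take $j=\lceil4/\gamma\rceil$ in Theorem 2.6. For large $n$ we have $\binom dj\ge(d/j)^j\ge d^{j/2}\ge n^2$.

For (ii), write $\beta=\beta_0+\varepsilon$, and choose $\gamma\le1/9$ with $\gamma^{-\varepsilon/2}\ge50$. For $d\ge1/\gamma$, take $j=\lfloor\gamma d\rfloor$ and $n=\lfloor\gamma^{-j/2}\rfloor$. Then $\binom dj\ge\gamma^{-j}\ge n^2$, and
$$n^\beta\mathcal R_\sigma\ge\mathrm c\,25^{-j}n^\varepsilon\ge\mathrm c\,2^{j-\varepsilon}.\qquad∎$$

## 3. Approximation with Low Smoothness.

We now allow $k$ to be smaller than $\log n$, and regard $f$ as a function of the binary digits of its arguments.

Equip $\{\pm1\}^N$ with the uniform measure, and write $F=\sum_{T\subset[N]}\hat F(T)w_T$ for the Walsh expansion. Let $\Delta_\iota F$ be half the difference between $F$ and $F$ with the $\iota$th sign reversed. The product $\Delta_S=\prod_{\iota\in S}\Delta_\iota$ is a contraction on every $L_p$, and
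$$\Delta_SF=\sum_{T\supset S}\hat F(T)w_T.$$
The $(4/3,2)$ hypercontractive inequality [15, Chapter 9] gives, for every real function $G$,
$$\sum_{|T|\le r}\hat G(T)^2\le3^r\|G\|_{4/3}^2.\tag{3.1}$$

### 3.1. Error analysis.

#### 3.1.1. Approximation error analysis.

**LEMMA 3.1.** *Let $f\in\mathcal F_{d,k}$ and $b\ge1$. Regard $F=P_{2^{-b}}f$ as a function of the $N=db$ leading binary digits of $x_1,\dots,x_d$. Then*
$$\|F\|_\infty\le1,\qquad\sum_{1\le|S|\le k}\|\Delta_SF\|_1\le2^k.\tag{3.2}$$

*Proof.* Reversing the $i$th digit of a real number moves it by $2^{-i}$. The corresponding half difference of a univariate function $g$ therefore has $L_1$ norm at most $2^{-i}\|g'\|_1$.

Suppose that $S$ involves exactly the variables $x_j$, $j\in A$. Let it contain $\nu_j\ge1$ digits of $x_j$, the finest in position $i_j$. The remaining differences and the averaging are contractions, so (2.1) gives
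$$\|\Delta_SF\|_1\le2^{-\sum_{j\in A}i_j}\|\partial_Af\|_1.$$
Since $\sum_{i\ge1}\binom{i-1}{\nu-1}2^{-i}=1$ for $\nu\ge1$, the sets $S$ with given $A$ and $(\nu_j)$ contribute at most $\|\partial_Af\|_1$. There are $\binom k{|A|}\le2^k$ choices of $(\nu_j)$ with sum at most $k$. Summing over $A$ proves the claim. ∎

**PROPOSITION 3.2.** *Let $F:\{\pm1\}^N\to\mathbb R$ satisfy (3.2), and let $t\ge2$. There is a family $\mathcal T$ of sets of size at most $kt$ such that*
$$\log\#\mathcal T\le\mathrm Ckt\log t,\qquad\sum_{T\notin\mathcal T}\hat F(T)^2\le150\,(2/t)^k.$$

*Proof.* **Step 1: reduction to balanced sets.** By (3.2),
$$\sum_T\binom{|T|}k\hat F(T)^2=\sum_{|S|=k}\|\Delta_SF\|_2^2\le2^k.$$
Thus the sets with $|T|>kt$ have total weight $\sum\hat F(T)^2$ at most $(2/t)^k$.

Let $r=\lceil3k\log_2t\rceil$, and let $m$ be the least power of two with $mr\ge6kt$. Then
$$r\le4k\log_2t,\qquad mr\le12kt,\qquad m\le4t,\qquad m2^{-r}\le4t^{-k}.\tag{3.3}$$
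Assign the $N$ variables independently and uniformly to $m$ blocks. Call a set *balanced* if it meets every block in at most $r$ elements. A set $T$ with $|T|\le kt$ is unbalanced with probability at most
$$m\binom{|T|}rm^{-r}\le m(e/6)^r\le m2^{-r}.$$
We may therefore fix a partition for which the unbalanced sets of size at most $kt$ have total weight at most $4t^{-k}$.

Place the blocks at the leaves of a complete binary tree, and identify each node with the union $J$ of the blocks below it. For $z\in\{\pm1\}^{[N]\setminus J}$, let $F_z$ be the function on $\{\pm1\}^J$ obtained by fixing the other variables to $z$.

For each node $J$ of height $i$ and each $z$, we construct a family $\mathcal T_J(z)$ of at most $M_i$ subsets of $J$ such that
$$\mathcal E_z\sum_{\substack{T\subset J\text{ balanced}\\T\notin\mathcal T_J(z)}}\hat F_z(T)^2\le\delta_i^2,\tag{3.4}$$
where
$$\log_2M_i=2^i\big(28r^2/k+8ir\big),\qquad\delta_i=(3\cdot2^i-2)\,2^{-r}.$$

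**Step 2: the leaves.** Let $J$ be a block. For $S\subset J$ with $1\le|S|\le k$, put $v_S=\|\Delta_SF_z\|_1$, and let $V=\sum_Sv_S$. Then $\mathcal E_zV\le2^k\le2^r$.

Call the $2^{13r}$ sets with largest $v_S$ *heavy*, taking all sets if there are fewer. The remaining sets are *light*, and satisfy $v_S\le2^{-13r}V$. Let $\mathcal T_J(z)$ consist of all unions of at most $\lceil r/k\rceil$ heavy sets, including the empty union. Its size is at most $(1+2^{13r})^{\lceil r/k\rceil}\le M_0$.

A balanced $T\subset J$ can be cut into at most $\lceil r/k\rceil$ pieces of size at most $k$. If $T\notin\mathcal T_J(z)$, one of these pieces is light. By (3.1) and $|\Delta_SF_z|\le1$, the sum in (3.4) is at most
$$3^r\sum_{S\text{ light}}\|\Delta_SF_z\|_{4/3}^2\le3^r\sum_{S\text{ light}}v_S^{3/2}\le2^{-9r/2}V^{3/2}.$$
The sum is also at most one, so it is bounded by the $2/3$ power of the last expression, namely $2^{-3r}V$. Averaging over $z$ proves (3.4) for $i=0$.

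**Step 3: merging two nodes.** Let $J=J_1\cup J_2$ have children of height $i$. Put $R=2^ir$ and $\vartheta=2^{-8R}$. Fix $z$, and let $\zeta$ be uniform on $\{\pm1\}^{J_2}$. Define
$$\mathcal U_1(z)=\big\{T_1\subset J_1:\ \mathcal P_\zeta\big(T_1\in\mathcal T_{J_1}(z,\zeta)\big)\ge\vartheta\big\},$$
and define $\mathcal U_2(z)$ symmetrically. Each family has at most $M_i/\vartheta$ members. Put
$$\mathcal T_J(z)=\{T_1\cup T_2:\ T_1\in\mathcal U_1(z),\ T_2\in\mathcal U_2(z)\}.$$
Its size is at most $(M_i/\vartheta)^2=M_{i+1}$.

Fix a balanced $T_1\subset J_1$ outside $\mathcal U_1(z)$. Let $G(\zeta)=\hat F_{z,\zeta}(T_1)$, so that $\hat G(T_2)=\hat F_z(T_1\cup T_2)$. The event $E=\{\zeta:T_1\in\mathcal T_{J_1}(z,\zeta)\}$ has probability less than $\vartheta$. Balanced subsets of $J_2$ have size at most $R$. Parseval's identity, (3.1) and Hölder's inequality therefore give
$$\begin{aligned}\Big(\sum_{T_2\text{ balanced}}\hat G(T_2)^2\Big)^{1/2}&\le\|G1_{E^c}\|_2+3^{R/2}\|G1_E\|_{4/3}\\&\le\|G1_{E^c}\|_2+3^{R/2}\vartheta^{1/4}\|G\|_2\\&\le\|G1_{E^c}\|_2+2^{-r}\|G\|_2.\end{aligned}$$

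Take the $\ell_2$ norm over these $T_1$ and the $L_2$ norm over $z$. By (3.4) for $J_1$, the first term on the right contributes at most $\delta_i$. The second contributes at most $2^{-r}\|F\|_2\le2^{-r}$.

The same estimate holds with the children exchanged. Every set omitted from $\mathcal T_J(z)$ has $T_1\notin\mathcal U_1(z)$ or $T_2\notin\mathcal U_2(z)$. Since $2(\delta_i+2^{-r})=\delta_{i+1}$, this proves (3.4) for $J$.

**Step 4: the root.** At the root, $2^i=m$ and no variable is fixed. Let $\mathcal T$ consist of the members of the root family of size at most $kt$. By (3.3),
$$\log_2\#\mathcal T\le mr\big(28r/k+8\log_2m\big)\le\mathrm Ckt\log t.$$
The weight outside $\mathcal T$ is at most $(2/t)^k+4t^{-k}+(3m2^{-r})^2\le150(2/t)^k$. ∎

#### 3.1.2. Statistical error analysis.

The family $\mathcal T$ depends on $f$. As is usual in learning from a concentrated spectrum (see [8]), we replace it by the set of largest empirical coefficients. Recall that $L=\log(n/\log(2d))$.

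**PROPOSITION 3.3.** *There is an absolute constant $\mathrm C_1\ge1$ such that, for all $t\ge2$,*
$$\mathcal R_1(n,d,k)\le(\mathrm C/t)^k+\exp(\mathrm C_1kt\log t-L).$$

*Proof.* Take $b=\lceil k\log_2t\rceil$ and $F$ as in Lemma 3.1. By (2.2), $\|f-F\|_2^2\le t^{-k}$.

There are $M\le(db+1)^{kt}$ sets $T$ of size at most $kt$. For each of them, $c_T=\frac1n\sum_i\boldsymbol y_iw_T(\boldsymbol x_i)$ has mean $\hat F(T)$. Put $\xi=\max_T|c_T-\hat F(T)|$. Symmetrization, followed by the maximal inequality for Rademacher sums conditionally on the data, gives
$$\mathcal E\xi^2\le\mathrm C\log(2M)\,\frac{\sum_i\mathcal E\boldsymbol y_i^2}{n^2}\le\frac{\mathrm C\log(2M)}{n}\le e^{\mathrm Ckt-L}.$$

Let $K$ be the smaller of $M$ and the integer part of the bound on $\#\mathcal T$ in Proposition 3.2. Enlarge $\mathcal T$ to size $K$ within these $M$ sets. Let $\mathcal T'$ index the $K$ largest $|c_T|$, and set $\hat f=\sum_{T\in\mathcal T'}c_Tw_T$.

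Match $\mathcal T\setminus\mathcal T'$ bijectively with $\mathcal T'\setminus\mathcal T$. A matched pair $(T,T')$ satisfies $|\hat F(T)|\le|\hat F(T')|+2\xi$. Consequently,
$$\|\hat f-F\|_2^2\le3\sum_{T\notin\mathcal T}\hat F(T)^2+9K\xi^2.$$
Take expectations and apply Proposition 3.2. ∎

### 3.2. Approximation from randomly sampled data.

**THEOREM 3.4.** *There are absolute constants $\mathrm C_0,\mathrm C,\mathrm c>0$ such that the following hold whenever $L\ge\mathrm C_0k$.*

*(i) For every $d$,*
$$\mathcal R_1(n,d,k)\le\Big(\frac{\mathrm Ck\log(L/k)}{L}\Big)^k.$$

*(ii) If also $d\ge6L$, then*
$$\mathcal R_1(n,d,k)\ge\Big(\frac{\mathrm ck}{L}\Big)^k.$$

*Proof.* (i) In Proposition 3.3 take $t=L/(2\mathrm C_1k\log(L/k))$. If $\mathrm C_0$ is large, then $2\le t\le L/k$. The second term of that proposition is then at most $e^{-L/2}\le(2k/L)^k$.

(ii) We use the first $m=\lceil2L\rceil\le d/2$ variables to select one of $2^m$ smoothed cells. On a small fraction of the cells, the function follows one of the remaining variables, and it is unknown which.

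*The cells.* Let $p$ be the probability density proportional to $(\sin(x/4)/x)^4$. It has exponential type one, so Bernstein's inequality gives $\|p^{(i)}\|_{L_1(\mathbb R)}\le1$ for all $i\ge0$. Put $\kappa=\max\{1,\int|x|p(x)\,dx\}$ and $\Lambda=8\kappa m/k$. On $(0,1)$ define
$$\theta_1(x)=\int_{-\infty}^{\Lambda(x-1/2)}p(v)\,dv,\qquad\theta_0=1-\theta_1.$$
Both functions are nonnegative and have integral $1/2$. Their $i$th derivatives have $L_1$ norm at most $\Lambda^{i-1}$ for $i\ge1$, and $\int\theta_0\theta_1\le\kappa/\Lambda$. Their Gram matrix has eigenvalues $\frac12$ and
$$\frac12-2\int\theta_0\theta_1\ge\frac12\Big(1-\frac k{2m}\Big).$$

For $z\in\{0,1\}^m$, put $\Theta_z=\prod_{j\le m}\theta_{z_j}(x_j)$. These functions form a nonnegative partition of unity. Their Gram matrix is a tensor power, so its eigenvalues lie in
$$[\,e^{-k}2^{-m},\ 2^{-m}\,].\tag{3.5}$$
Since $1\le(2\Lambda)^{k-|\nu|}$ for $|\nu|\le k$, we also have
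$$\|\Theta_z\|_{W_1^k}\le(2\Lambda)^k\Big(\frac12+\sum_{i\ge1}\frac{\Lambda^{i-1}}{(2\Lambda)^i}\Big)^m\le2^{-m}(2\Lambda)^ke^{2m/\Lambda}\le2^{-m}(3\Lambda)^k.\tag{3.6}$$

*The family.* Let $s=\lfloor2^m(8\Lambda)^{-k}\rfloor$. If $\mathrm C_0$ is large, then $2^{m/k}\ge64\kappa m/k$, so $s\ge1$. Fix a set $\mathcal Z\subset\{0,1\}^m$ of size $s$. With letters $\omega_z\in\{\pm(2x_j-1):m<j\le d\}$, define
$$f_\omega=\sum_{z\in\mathcal Z}\Theta_z\,\omega_z.$$
Then $|f_\omega|\le1$. Each letter has $W_1^k$ norm $5/2$ and does not involve the first $m$ variables. By (3.6),
$$\|f_\omega\|_{W_1^k}\le\tfrac52\,s\,2^{-m}(3\Lambda)^k\le1.$$
Thus $f_\omega\in\mathcal F_{d,k}$.

*The information bound.* The alphabet has size $q=2(d-m)\ge d$, so $\log q\ge\frac12\log(2d)$. Each letter has squared $L_2$ norm $1/3$. By (3.5) and $2^m\ge4^L\ge\frac43e^L$,
$$n\|f_\omega\|_2^2\le\frac{ns}{3\cdot2^m}\le\frac s4\log(2d)\le\frac12s\log q.$$
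Distinct letters are at squared distance at least $2/3$. By (3.5), Lemma 2.1 applies with $\delta=\frac23e^{-k}2^{-m}$. Therefore
$$\mathcal R_1(n,d,k)\ge\frac{e^{-k}2^{-m}s}{60}\ge\frac{(8e\Lambda)^{-k}}{120}\ge\Big(\frac{\mathrm ck}{L}\Big)^k.\qquad∎$$

### 3.3. The smoothness threshold.

**COROLLARY 3.5.** *Let $n\to\infty$, with $d=d(n)$ and $k=k(n)\ge1$. Suppose that $\log n=o(d)$ and $\log d=n^{o(1)}$.*

*(i) If $k\ge\log_2n$, then $\mathcal R_1=n^{-1/2+o(1)}$ and $\mathcal R_0=n^{-1+o(1)}$.*

*(ii) If $k=o(\log n)$, then $\mathcal R_1=(k/\log n)^{(1+o(1))k}$.*

*(iii) We have $\mathcal R_1=O(n^{-\beta})$ for some $\beta>0$ if and only if $\liminf k/\log n>0$.*

*Proof.* The hypotheses give $\ell=n^{o(1)}$ and $L\sim\log n$.

For fixed $\varepsilon>0$ and $j=\lceil\varepsilon\log n\rceil$, eventually $\binom dj\ge(d/j)^j\ge n^2$. Theorems 2.5(ii) and 2.6 give (i) on letting $\varepsilon\to0$.

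Part (ii) follows from Theorem 3.4, since $L/k\to\infty$. Applied along a subsequence, it proves necessity in (iii).

For sufficiency, note that $\mathcal R_1$ is nonincreasing in $k$. We may therefore replace $k$ by $\lfloor\varepsilon L\rfloor$ for a small fixed $\varepsilon>0$. Theorem 3.4(i) then gives $\mathcal R_1\le2^{-\lfloor\varepsilon L\rfloor}$ for large $n$. ∎

**Remark 3.6.** The results concern the cube, uniform sampling and the norm (1.1). The choice of norm matters in high dimensions. For example, the usual unit ball of $W_2^k$ contains $\sum_j\theta_j\chi_{\{j\}}$ whenever $\|\theta\|_{\ell_2}\le1/4$. The reflection argument of Theorem 2.6 then gives squared error at least $1/32$ on that ball for $n\le d/2$.

Three matters are left open. First, the bounds in Theorem 3.4 differ by a factor $(\mathrm C\log(L/k))^k$. For $k=1$, this logarithm is of the same kind as the one separating [13] from the Fourier entropy conjecture. Second, we have not determined the exponent when $k$ is a fixed fraction of $\log_2n$. Third, we have counted samples rather than operations: (1.2) has $n^d$ unknowns, and we make no claim of computational efficiency.
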